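# Oblivious Subspace Embeddings with the Least Failure Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oblivious subspace embeddings underlie sketched regression, sketched second-order optimization and randomized preconditioning. Their optimal dimension has been known only up to a constant factor, which leaves a basic question open: which random matrix is the most reliable, and how reliable is it?

This paper answers the question exactly. For $d$-dimensional subspaces of $\mathbb R^m$ mapped to $\mathbb R^n$, where $d<n<m-d$, the minimax failure probability is given by the extreme eigenvalues of a matrix Beta variable. A scaled random orthogonal projection attains it, and every optimal sketch has orthogonal rows of equal length. When the guarantee must hold for all $m$, a scaled Gaussian matrix is optimal for every convex spectral criterion, including every quantile of the condition number. These results give the sharp constants in the Nelson–Nguyen lower bound.

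The proofs use three tools: a) a factorization of the sketched Gram matrix, extending Skorski's treatment of a single vector, b) an anti-concentration inequality for the matrix Beta distribution, and c) a correlation inequality for Wishart spectra ordered by majorization.

## 1 Introduction

### 1.1 Background

Many learning algorithms replace a tall data matrix by a short random sketch of it. The usual justification is the *oblivious subspace embedding* (OSE) property of Sarlós (2006). A random $n\times m$ matrix $A$ has this property if, for every $m\times d$ matrix $U$ with orthonormal columns,

$$(1-\epsilon)\|x\|_2\leqslant\|AUx\|_2\leqslant(1+\epsilon)\|x\|_2\quad\text{for all }x\in\mathbb R^d\tag{1}$$

holds with probability at least $1-\delta$.

This condition yields guarantees for least squares and low-rank approximation (Woodruff, 2014), for sketched Newton methods (Pilanci and Wainwright, 2017), and for randomized preconditioners (Rokhlin and Tygert, 2008). Constants matter in these applications, because $n$ is often a small multiple of $d$ and the distortion sets the convergence rate of the solver.

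Our aim is to find the *smallest achievable* $\delta$ for given $m,n,d,\epsilon$, together with a sketch that achieves it.

### 1.2 Related Work

Gaussian matrices satisfy (1) once $n\geqslant(\sqrt d+\sqrt{2\log(2/\delta)})^2/\epsilon^2$ (Gordon, 1985; Davidson and Szarek, 2001). Nelson and Nguyen (2014) proved that $n=\Omega((d+\log(1/\delta))/\epsilon^2)$ is necessary for large $m$. Recent work reaches this order with sparse matrices (Chenakkod et al., 2024; Heidary, 2026). These bounds leave open whether some sketch improves on the classical ones by a constant factor.

The case $d=1$ is understood. Burr, Gao and Knoll (2018) found the asymptotic constant, and Skorski (2021) found the exact optimum. Both split the squared length of a sketched random vector into a Beta variable and an independent factor that carries all the dependence on the sketch. Skorski's observation is that this factor is best made constant, and it is our starting point. For $d>1$ the factor is a matrix. Making it constant still leaves $d$ free eigenvalues, and one must show that they should be equal.

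Dobriban and Liu (2019) and Lacotte and Pilanci (2020) showed that orthogonal sketches asymptotically outperform Gaussian ones in least squares. Epperly and Webber (2026) record the belief that random orthonormal embeddings are the most accurate of all. They prove minimax optimality for the mean squared error of sketch-and-solve and of the randomized SVD. We prove it for property (1) itself.

Our tools have precedents in multivariate statistics. Combining convexity with group invariance goes back to Anderson (1955) and Mudholkar (1966). Perlman and Olkin (1980) and Cohen and Sackrowitz (1987) used correlation inequalities to prove that tests are unbiased. Deriving such inequalities from an order-preserving diffusion is the method of Herbst and Pitt (1991).

## 2 Results

### 2.1 Main Result: Characterizing the Best Subspace Embedding

Let $\mathrm{St}(m,d)$ be the set of $m\times d$ matrices with orthonormal columns. We study

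$$\delta^{\mathrm{Best}}(m,n,d,\epsilon)=\inf_{\mathcal A}\ \sup_{U\in\mathrm{St}(m,d)}\ \mathbb P_{A\sim\mathcal A}\big[(1)\text{ fails}\big],$$

where $\mathcal A$ ranges over all distributions on $\mathbb R^{n\times m}$. Appending zero rows shows that $\delta^{\mathrm{Best}}$ is nonincreasing in $n$. Deleting columns shows that it is nondecreasing in $m$.

We write $\preceq$ for the semidefinite order and $I_{n,m}$ for the first $n$ rows of $I_m$. With $p=(1-\epsilon)^2$ and $q=(1+\epsilon)^2$, condition (1) reads $pI\preceq U^TA^TAU\preceq qI$. Throughout, $B$ has the matrix Beta distribution $\mathsf{Beta}_d(\frac n2,\frac{m-n}2)$. Its density on symmetric matrices $0\prec B\prec I$ is proportional to

$$\det(B)^{\alpha}\det(I-B)^{\beta},\qquad \alpha=\frac{n-d-1}2,\quad\beta=\frac{m-n-d-1}2.\tag{2}$$

**Theorem 1 (Best OSE).** *Let $1\leqslant d<n<m-d$ and $0<\epsilon<1$. Then*

$$\delta^{\mathrm{Best}}(m,n,d,\epsilon)=1-\max_{\lambda>0}\ \mathbb P\big[(1-\epsilon)^2\lambda I\preceq B\preceq(1+\epsilon)^2\lambda I\big].\tag{3}$$

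*The maximizer $\lambda_*$ is unique. The value (3) is attained by*

$$A^{\mathrm{Best}}=\lambda_*^{-1/2}I_{n,m}V^T,$$

*where $V$ is a uniformly random $m\times m$ orthogonal matrix. Every distribution attaining it satisfies $AA^T=\lambda_*^{-1}I_n$ almost surely.*

**Remark 1 (Parameter range).** The theorem covers all $d<n\leqslant m/2$. For $n<d$ failure is certain. The boundary cases $n=d$ and $m-d\leqslant n<m$ are not covered by our proof.

**Remark 2 (Evaluation).** The probability in (3) is log-concave in $\lambda$ and can be computed exactly (Chiani, 2017), so a one-dimensional search finds $\lambda_*$. For $n=d+1$ and $m=2d+2$ the density (2) is constant, and (3) equals $1-\big(4\epsilon/(1+\epsilon)^2\big)^{d(d+1)/2}$.

By Theorem 1, Gaussian sketches are strictly suboptimal at finite $m$. They become optimal when the guarantee must hold for every $m$, and then for many criteria besides (1). Let $W=G^TG$, where $G$ is a standard Gaussian $n\times d$ matrix.

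**Theorem 2 (Best dimension-free sketch).** *Let $d<n$. Let $K$ be a convex Borel set of positive definite $d\times d$ matrices that is invariant under orthogonal conjugation. Then*

$$\inf_{m\geqslant d}\ \sup_{\mathcal A}\ \inf_{U\in\mathrm{St}(m,d)}\ \mathbb P_{A\sim\mathcal A}\big[U^TA^TAU\in K\big]=\sup_{c>0}\ \mathbb P[cW\in K].$$

Admissible criteria include (1), any upper bound on the condition number of $AU$, and $\|U^TA^TAU-I\|\leqslant\eta<1$ in any Schatten norm.

Let $n^*(m,d,\epsilon,\delta)$ be the least $n$ with $\delta^{\mathrm{Best}}\leqslant\delta$, and let $n^*(d,\epsilon,\delta)$ be its supremum over $m$. Let $H$ be a $d\times d$ GOE matrix, with variance $1$ off the diagonal and $2$ on it. Define $r_d(\delta)$ by $\mathbb P[\|H\|>r_d(\delta)]=\delta$, where from now on $\|\cdot\|$ is the operator norm.

**Theorem 3 (Sharp embedding dimension).** *Let $0<\delta\leqslant\frac12$.*

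*(a) Fix $\epsilon\in(0,1)$. If $d\to\infty$, $\log(1/\delta)=o(d)$ and $d/m\to\gamma\in[0,\frac{\epsilon}{1+\epsilon})$, then*

$$n^*(m,d,\epsilon,\delta)=\frac{(1+o(1))\,d}{\epsilon^2+(1-\epsilon^2)\gamma}.$$

*(b) As $\epsilon\to0$, uniformly in $d$ and $\delta$,*

$$n^*(d,\epsilon,\delta)=(1+O(\epsilon))\,\frac{r_d(\delta)^2}{4\epsilon^2}.$$

*If also $d+\log(1/\delta)\to\infty$, then*

$$n^*(d,\epsilon,\delta)=(1+o(1))\,\frac{d\cosh^2u}{\epsilon^2},\qquad\text{where }\ \sinh 2u-2u=\frac{2\log(1/\delta)}{d}.\tag{4}$$

Table 1 compares these results with earlier ones.

| Source | Sufficient $n$ | Necessary $n$ | Range |
|---|---|---|---|
| Davidson and Szarek | $(\sqrt d+\sqrt{2\log(2/\delta)})^2/\epsilon^2$ | | all |
| Nelson and Nguyen | | $\Omega((d+\log(1/\delta))/\epsilon^2)$ | large $m$ |
| Burr, Gao and Knoll | $(1+o(1))\log(1/\delta)/\epsilon^2$ | the same | $d=1$; $\epsilon,\delta\to0$; large $m$ |
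| Skorski | exact | exact | $d=1$ |
| **Theorem 1** | exact | exact | $d<n<m-d$ |
| **Theorem 3(b)** | $(1+O(\epsilon))\,r_d(\delta)^2/(4\epsilon^2)$ | the same | all $d$; large $m$ |

*Table 1. Embedding dimension, in the normalization of (1).*

### 2.2 Techniques of Independent Interest

#### Factorization of the Sketched Gram Matrix

On a random subspace, every sketch acts as an orthogonal projection followed by an independent distortion.

**Theorem 4.** *Let $d\leqslant n\leqslant m-d$, let $A$ be a fixed $n\times m$ matrix, and let $U$ be uniform on $\mathrm{St}(m,d)$. Then*

$$U^TA^TAU\sim B^{1/2}MB^{1/2},\qquad M=Q^TAA^TQ,$$

*where $Q$ is uniform on $\mathrm{St}(n,d)$ and independent of $B$.*

#### Anti-concentration of the Matrix Beta Distribution

The distortion $M$ can be replaced by a scalar without loss. The right scalar is the harmonic mean of its eigenvalues, $h(M)=d/\operatorname{tr}(M^{-1})$. We set $h(M)=0$ for singular $M$, which makes $h$ continuous on positive semidefinite matrices.

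**Theorem 5.** *Let $d<n<m-d$, and let $M\succeq0$ be independent of $B$. For all $0<p<q\leqslant\infty$,*

$$\mathbb P\big[pI\preceq B^{1/2}MB^{1/2}\preceq qI\big]\leqslant\mathbb P\big[pI\preceq h(M)B\preceq qI\big].$$

#### Positive Correlation of Wishart Spectra

Let $y_1>\dots>y_d>0$ be the eigenvalues of $W/\operatorname{tr}W$, and let $\pi$ be the law of $y$. Put $s_k=y_1+\dots+y_k$. We say that $y$ *majorizes* $\tilde y$ if $s_k\geqslant\tilde s_k$ for all $k<d$. A function is *Schur-convex* if it is nondecreasing in this order. In this situation $\tilde y$ is a convex combination of permutations of $y$, so symmetric convex functions are Schur-convex.

**Theorem 6.** *If $d<n$, then $\operatorname{Cov}_\pi(f_1,f_2)\geqslant0$ for all bounded measurable Schur-convex $f_1,f_2$.*

### 2.3 Applications

#### Choosing the Sketch Size

By Theorem 3(a), the rule of thumb $n\approx d/\epsilon^2$ cannot be improved by any constant factor when $m\gg d\gg\log(1/\delta)$. At high confidence, the standard bound is loose. For $\delta=e^{-d}$ it asks for about $5.83\,d/\epsilon^2$ rows, whereas (4) shows that about $2.62\,d/\epsilon^2$ are necessary and sufficient.

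#### Preconditioning

In sketch-and-precondition, the scale of $A$ is irrelevant. The solver is governed by the condition number $\kappa$ of $AU$, through the rate $(\kappa-1)/(\kappa+1)$. Theorem 2 shows that Gaussian sketches give the best dimension-free bound on every quantile of $\kappa$.

At finite $m$, with $d<n<m-d$, the random orthogonal projection minimizes the worst-case *expected* rate. To see this, put $\rho(Y)=\log(\lambda_{\max}(Y)/\lambda_{\min}(Y))$, with $\rho=\infty$ for singular $Y$. For $r>0$,

$$\int_{\mathbb R}\mathbf 1\{e^{v}I\preceq Y\preceq e^{v+r}I\}\,dv=r-\min\{\rho(Y),r\}.$$

Take $Y=U^TA^TAU$ with $U$ uniform, apply Theorems 4 and 5, and integrate over $v$. This gives $\mathbb E\min\{\rho(Y),r\}\geqslant\mathbb E\min\{\rho(B),r\}$. The rate equals $\tanh(\rho/4)$, which is concave, increasing and zero at zero. It is therefore a nonnegative mixture of the functions $\min\{\rho,r\}$, and the claim follows.

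#### One-Sided Embeddings

The oblivious subspace injections of Camaño et al. (2025) require only $\mathbb EA^TA=I_m$ and, with good probability, $U^TA^TAU\succeq pI$. For $d<n<m-d$, the best worst-case probability is

$$\sup_c\ \mathbb P[cB\succeq pI],$$

where $c\geqslant0$ ranges over random variables independent of $B$ with mean $m/n$.

The sketch $\sqrt c\,I_{n,m}V^T$ achieves each such value. For the converse, apply Theorems 4 and 5 with $q=\infty$. We have $\mathbb Eh(M)\leqslant\mathbb E\operatorname{tr}M/d=\mathbb E\operatorname{tr}(AA^T)/n=m/n$, so we may take $c$ to be $h(M)$ plus a nonnegative constant.

## 3 Proofs

### 3.1 Proof of Theorem 1

Define $g(\lambda)=\mathbb P[\lambda pI\preceq B\preceq\lambda qI]$ and $g(\infty)=0$. This function is continuous, tends to $0$ as $\lambda\to0$, and is positive exactly on $(0,1/p)$. Hence it has a maximizer.

*The maximizer is unique.* Section 3.5 shows that $g$ is log-concave, so its maximizers form an interval. On $[1/q,1/p]$ we have $g(\lambda)=\mathbb P[B\succeq\lambda pI]$, which is strictly decreasing. On $(0,1/q)$, substituting $B=\lambda Y$ in (2) gives

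$$g(\lambda)=\mathrm{const}\cdot\lambda^{nd/2}\int_{pI\preceq Y\preceq qI}\det(Y)^\alpha\det(I-\lambda Y)^\beta\,dY.$$

This is real-analytic and nonconstant, so it is constant on no interval. The interval of maximizers is therefore a single point $\lambda_*$.

*Achievability.* For every fixed $U$, the matrix $V^TU$ is uniform on $\mathrm{St}(m,d)$. By Theorem 4, the Gram matrix of $A^{\mathrm{Best}}U$ is distributed as $B/\lambda_*$. So (1) holds with probability $g(\lambda_*)$.

*Optimality.* Fix any matrix $A$ and let $U$ be uniform. Theorems 4 and 5 give

$$\mathbb P_U\big[(1)\text{ holds}\big]\leqslant\mathbb E_Q\ g\big(1/h(Q^TAA^TQ)\big)\leqslant g(\lambda_*).\tag{5}$$

Averaging over $A\sim\mathcal A$ shows that some $U$ has success probability at most $g(\lambda_*)$. This proves (3).

*Equality.* If $\mathcal A$ attains (3), then (5) is an equality for almost every $A$. For such an $A$, uniqueness of $\lambda_*$ gives $h(Q^TAA^TQ)=1/\lambda_*$ for almost every $Q$, and by continuity for every $Q$.

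Take the columns of $Q$ to be eigenvectors of $AA^T$. Then every $d$ of its $n$ eigenvalues are positive and have harmonic mean $1/\lambda_*$. Since $n>d$, exchanging one eigenvalue for another shows that all of them equal $1/\lambda_*$. ∎

### 3.2 Proof of Theorem 2

If $A$ has independent $\mathsf{Norm}(0,c)$ entries, then $U^TA^TAU\sim cW$ for all $m$ and $U$. This proves "$\geqslant$".

For the other direction, we first show that every fixed $M\succeq0$ satisfies

$$\mathbb P\big[M^{1/2}WM^{1/2}\in K\big]\leqslant\sup_{c>0}\mathbb P[cW\in K].\tag{6}$$

The left side vanishes for singular $M$, so let $M\succ0$ and $Y=M^{1/2}WM^{1/2}$.

We can write $W=t\,O\operatorname{diag}(y)O^T$, where $t=\operatorname{tr}W$, $y\sim\pi$ and the uniform orthogonal matrix $O$ are independent. The law of $Y$ has density proportional to $\exp(-\frac12\operatorname{tr}((M^{-1}-I)Y))$ with respect to the law of $W$. So, given $\operatorname{tr}Y=t$, the normalized spectrum of $Y$ has $\pi$-density proportional to

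$$\ell_t(y)=\mathbb E_O\exp\Big(-\frac t2\operatorname{tr}\big(M^{-1}O\operatorname{diag}(y)O^T\big)\Big).$$

This function is bounded, symmetric and convex, hence Schur-convex. The indicator of $\{y:t\operatorname{diag}(y)\notin K\}$ is also Schur-convex, because $K$ is convex and invariant. Theorem 6 gives

$$\mathbb P[Y\in K\mid\operatorname{tr}Y=t]\leqslant\psi(t):=\pi\{y:t\operatorname{diag}(y)\in K\}.$$

Next, $\operatorname{tr}Y=C\cdot\operatorname{tr}W$, where $C=\operatorname{tr}(MW)/\operatorname{tr}W$ is independent of $\operatorname{tr}W$. The variable $C$ is a Dirichlet-weighted average of the eigenvalues of $M$, and as in Skorski (2021) we condition on it:

$$\mathbb P[Y\in K]\leqslant\mathbb E\,\psi(C\operatorname{tr}W)\leqslant\sup_{c>0}\mathbb E\,\psi(c\operatorname{tr}W)=\sup_{c>0}\mathbb P[cW\in K].$$

This proves (6).

By (2), the matrix $mB$ has density proportional to $\det(Y)^\alpha\det(I-Y/m)^\beta$ on $0\prec Y\prec mI$. As $m\to\infty$ this tends to $\det(Y)^\alpha e^{-\operatorname{tr}Y/2}$, and for large $m$ it is dominated by $\det(Y)^\alpha e^{-\operatorname{tr}Y/4}$. So the total variation distance $\eta_m$ between $mB$ and $W$ tends to zero.

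Now fix $A$, let $U$ be uniform, and apply Theorem 4. The matrices $B^{1/2}MB^{1/2}$ and $M^{1/2}BM^{1/2}$ have the same spectrum. Conditioning on $M$ and applying (6) to $M/m$ gives

$$\mathbb P_U[U^TA^TAU\in K]\leqslant\sup_{c>0}\mathbb P[cW\in K]+\eta_m.$$

Average over $A\sim\mathcal A$ and let $m\to\infty$. ∎

### 3.3 Proof of Theorem 3

**Part (a), upper bound.** Put $t=\sqrt{2\log(2/\delta)}$ and $d'=(\sqrt d+1+t)^2$, and suppose that $d'<n<m-d'$. Define $\theta,\tau\in(0,\frac\pi2)$ by $\sin^2\theta=n/m$ and $\sin^2\tau=d'/m$, so that $\tau<\theta<\frac\pi2-\tau$. We claim that for uniform $U$, with probability at least $1-\delta$, the singular values of $I_{n,m}U$ lie in

$$[\sin(\theta-\tau),\ \sin(\theta+\tau)].\tag{7}$$

Realize the range of $U$ as the range of a standard Gaussian $m\times d$ matrix $X$, with row blocks $X_1,X_2$ of heights $n$ and $m-n$. Let $\phi=\theta+\tau$. The upper bound in (7) is equivalent to $F\leqslant0$, where

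$$F=\max_x\big(\cos\phi\,\|X_1x\|_2-\sin\phi\,\|X_2x\|_2\big)=\max_{x,w_1}\min_{w_2}\ \langle w,Xx\rangle.$$

Here $x,w_1,w_2$ are unit vectors and $w=(w_1\cos\phi,\ w_2\sin\phi)$.

We use Gordon's (1985) comparison inequality. Suppose that a centred Gaussian process has $L^2$ increments no larger than those of a second one, with equality whenever the outer index is the same. Then its expected max–min is no larger than that of the second.

Take the second process to be $\langle\xi,w\rangle+\langle\zeta,x\rangle$, with independent standard Gaussian vectors $\xi,\zeta$. Its squared increments exceed those of $\langle w,Xx\rangle$ by $2(1-\langle w,w'\rangle)(1-\langle x,x'\rangle)$, which is nonnegative and vanishes for $x=x'$. Hence

$$\mathbb EF\leqslant\sqrt n\cos\phi-(\sqrt{m-n}-1)\sin\phi+\sqrt d\leqslant-\sqrt m\sin\tau+1+\sqrt d=-t.$$

Since $F$ is 1-Lipschitz in $X$, we get $\mathbb P[F>0]\leqslant e^{-t^2/2}=\delta/2$. Exchanging the two blocks gives the lower bound in (7).

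After rescaling, (7) implies (1) with distortion $\tan\tau/\tan\theta$, and

$$\frac{\tan^2\tau}{\tan^2\theta}=\frac{1/n-1/m}{1/d'-1/m}.\tag{8}$$

Let $\nu=1/(\epsilon^2+(1-\epsilon^2)\gamma)$. Then $\nu>1$, and the assumption on $\gamma$ is equivalent to $\gamma(\nu+1)<1$. Take $n=\lceil\nu'd\rceil$ with $\nu'$ slightly above $\nu$. As $d'/d\to1$, we have $d'<n<m-d'$ for large $d$, and (8) tends to $(1/\nu'-\gamma)/(1-\gamma)<\epsilon^2$. Thus $\limsup n^*/d\leqslant\nu$.

**Part (a), lower bound.** Let $n=\lfloor\nu'd\rfloor$ with $1<\nu'<\nu$, and first assume $\gamma>0$. Redefine the angles by $\sin^2\theta=\nu'\gamma$ and $\sin^2\tau=\gamma$. By Wachter (1980), the empirical eigenvalue distribution of $B$ converges in probability to a law with support $[\sin^2(\theta-\tau),\sin^2(\theta+\tau)]$.

Here $\tan\tau/\tan\theta>\epsilon$, so the ratio of the endpoints exceeds $q/p$. Therefore $\lambda_{\max}(B)/\lambda_{\min}(B)>q/p$ with probability tending to one, and Theorem 1 gives $\delta^{\mathrm{Best}}\to1$. If $\gamma=0$, use monotonicity to replace $m$ by $\lfloor d/\gamma'\rfloor$ for a sufficiently small $\gamma'>0$.

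**Part (b), a coupling.** Write $r=r_d(\delta)$. All implied constants are absolute, and $\epsilon$ is sufficiently small. The first column of $H$ shows that $r$ is at least the median of $\chi_d$, so $r\geqslant\sqrt d/2$. We consider only $n\geqslant r^2/(8\epsilon^2)$, for which $1\leqslant d\leqslant32\epsilon^2n$.

We use two classical matrix models (Dumitriu and Edelman, 2002), each with independent entries.

- The spectrum of $W$ is distributed as that of $ZZ^T$. Here $Z$ is lower bidiagonal, with diagonal $a_i\sim\chi_{n-i+1}$ and subdiagonal $b_i\sim\chi_{d-i}$.
- The spectrum of $H$ is distributed as that of $J$. Here $J$ is symmetric tridiagonal, with diagonal $\sqrt2z_i$ for standard normal $z_i$, and off-diagonal $b_i\sim\chi_{d-i}$.

Use the same $b_i$ in both models, and let $a_i$ be the increasing function of $z_i$ that has the required law. Put $k=n-i+1$. The quantile inequality of Komlós, Major and Tusnády (1975; see also Mason and Zhou, 2012) gives an absolute $\eta>0$ such that, for large $k$,

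$$a_i^2-k=\sqrt{2k}\,z_i+O\big(1+(a_i^2-k)^2/k\big)\quad\text{whenever }|a_i^2-k|\leqslant\eta k.\tag{9}$$

Call an outcome *regular* if $a_i^2-n=O(\epsilon n)$ and $b_i=O(\epsilon\sqrt n)$ for all $i$. The tridiagonal matrix $ZZ^T-nI-\sqrt nJ$ has entries $a_i^2+b_{i-1}^2-n-\sqrt{2n}\,z_i$ and $(a_i-\sqrt n)b_i$, with $b_0=0$. By (9) and $n-k=O(\epsilon^2n)$, regular outcomes satisfy

$$\|ZZ^T-nI-\sqrt n\,J\|=O(\epsilon^2n).\tag{10}$$

**Part (b), upper bound.** Suppose that $r\leqslant2\epsilon(1-C_0\epsilon)\sqrt n$. With probability $1-\delta$ we have $\|J\|\leqslant r$, and then $|z_i|,b_i\leqslant2\epsilon\sqrt n$.

By (9), the values $a_i^2-k=\pm4\epsilon n$ correspond to $z_i=\pm(2\sqrt2+O(\epsilon))\epsilon\sqrt n$. Since $a_i$ is monotone in $z_i$, the outcome is regular. For a large enough constant $C_0$, (10) gives $\|ZZ^T/n-I\|\leqslant2\epsilon-\epsilon^2$. So the Gaussian sketch satisfies (1) with probability at least $1-\delta$, for every $m$.

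**Part (b), lower bound.** Let $n=\max\{n^*(d,\epsilon,\delta),\lceil r^2/(8\epsilon^2)\rceil\}$. Apply Theorem 2 to $K=\{pI\preceq Y\preceq qI\}$. The supremum over $c$ is attained, because $\mathbb P[cW\in K]$ is continuous in $c$ and vanishes at $0$ and $\infty$. So for some $\sigma>0$, the event

$$\sigma pI\preceq ZZ^T\preceq\sigma qI$$

has probability at least $1-\delta\geqslant\frac12$.

The $a_i$ are eigenvalues of $Z$, so on this event $a_i^2\in[\sigma p,\sigma q]$. This interval must therefore contain the median of $\chi_n^2$, which is $n-O(1)$. Hence $\sigma=(1+O(\epsilon))n$. The off-diagonal entries satisfy $a_ib_i\leqslant\sigma(q-p)=O(\epsilon n)$, so the outcome is regular.

By (10), on this event the spectrum of $J$ lies in a deterministic interval of half-length $r'=2\epsilon\sqrt n(1+O(\epsilon))$. Anderson's (1955) inequality says that translating a symmetric convex set cannot increase its measure under a centred Gaussian. Thus $\mathbb P[\|H\|\leqslant r']\geqslant1-\delta$, which means $r'\geqslant r$. So $n\geqslant(1-O(\epsilon))r^2/(4\epsilon^2)$. This also forces $n=n^*$, which proves the first formula.

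**Part (b), closed form.** Put $L=\log(1/\delta)$ and pass to a subsequence along which $L/d$ converges in $[0,\infty]$.

If the limit is finite, then $d\to\infty$ and $\|H\|/\sqrt d\to2$ in probability. The large deviation principle of Ben Arous, Dembo and Guionnet (2001), applied to $\pm H$, gives for $x=2\cosh v>2$

$$-\frac1d\log\mathbb P\big[\|H\|>x\sqrt d\big]\to\frac12\int_2^x\sqrt{z^2-4}\,dz=\frac{\sinh2v-2v}2.$$

This rate is continuous and strictly increasing, so $r=(2+o(1))\sqrt d\cosh u$.

If the limit is infinite, Gaussian concentration gives $r\leqslant O(\sqrt d)+2\sqrt L$, and $\|H\|\geqslant|H_{11}|$ gives $r\geqslant(2-o(1))\sqrt L$. In this case $d\cosh^2u=(1+o(1))L$. Both cases yield (4). ∎

### 3.4 Proof of Theorem 4

By the singular value decomposition, $A=(AA^T)^{1/2}R$, where $R$ has orthonormal rows. Since $U$ is uniform, $RU$ is distributed as $T=I_{n,m}U$.

Write $U=X(X^TX)^{-1/2}$, with $X$ Gaussian and split into blocks as in Section 3.3. Put $W_1=X_1^TX_1$ and $S=X^TX$, so that $T^TT=S^{-1/2}W_1S^{-1/2}$. The matrices $W_1$ and $S-W_1$ are independent Wishart matrices. Given $S$, the density of $W_1$ is therefore proportional to $\det(W_1)^\alpha\det(S-W_1)^\beta$. A linear change of variables shows that $B=T^TT$ has density (2).

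Put $Q=TB^{-1/2}$. Multiplying $T$ on the left by an independent uniform orthogonal matrix preserves its law and leaves $B$ unchanged. Hence $Q$ is uniform and independent of $B$. Finally,

$$U^TA^TAU\sim T^TAA^TT=B^{1/2}\,Q^TAA^TQ\,B^{1/2}.\qquad∎$$

### 3.5 Proof of Theorem 5

Condition on $M$. If $M$ is singular, the left side is zero. Otherwise put $N=M^{-1}$. Since $B^{1/2}MB^{1/2}$ and $M^{1/2}BM^{1/2}$ have the same spectrum, the left side equals

$$\Phi(N)=\mathbb P[pN\preceq B\preceq qN].$$

When $q=\infty$, the upper constraint is omitted.

The reason for inverting $M$ is that the set $\{(B,N):pN\preceq B\preceq qN\}$ is *jointly convex*. The density (2) is log-concave, because $\log\det$ is concave and $\alpha,\beta\geqslant0$. So its product with the indicator of this set is log-concave in $(B,N)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), and therefore $\Phi$ is log-concave on positive definite matrices. In particular, so is $g(\lambda)=\Phi(\lambda I)$.

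The law of $B$ is invariant under orthogonal conjugation, and hence so is $\Phi$. We may thus take $N$ diagonal. Let $N_1,\dots,N_d$ be obtained by cyclically shifting its diagonal. Their average is $(\operatorname{tr}N/d)I=I/h(M)$, so

$$\Phi\big(I/h(M)\big)\geqslant\prod_{j=1}^d\Phi(N_j)^{1/d}=\Phi(N).$$

The left side is $\mathbb P[pI\preceq h(M)B\preceq qI]$. Averaging over $M$ completes the proof. ∎

### 3.6 Proof of Theorem 6

Assume $d\geqslant2$, as the case $d=1$ is trivial. We use the coordinates $s=(s_1,\dots,s_{d-1})$, which range over an open convex set $\mathcal D$. Schur-convex functions are those that are nondecreasing for the coordinatewise order on $\mathcal D$.

*A diffusion with stationary law $\pi$.* Let $X_t$ be Brownian motion on the unit Frobenius sphere of $\mathbb R^{n\times d}$, with generator $\frac12\Delta$ and semigroup $P_t$. Under the uniform measure, the spectrum $y$ of $X^TX$ has law $\pi$. Since $n>d$, matrices with a repeated or zero singular value form an algebraic set of codimension at least two. Brownian motion started outside this set never hits it, so $s(X_t)$ stays in $\mathcal D$.

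In the ambient Euclidean space, the eigenvalues of $X^TX$ satisfy (Bru, 1989)

$$\tfrac12\Delta y_i=n+\sum_{j\ne i}\frac{y_i+y_j}{y_i-y_j},\qquad\langle\nabla y_i,\nabla y_j\rangle=4y_i\mathbf 1\{i=j\}.$$

They are homogeneous of degree two. Passing to the sphere therefore subtracts $nd\,y_i$ from the first expression and $4y_iy_j$ from the second. Summing, we find that $s(X_t)$ is a diffusion with drift and covariance

$$\mu_k(s)=kn-nd\,s_k+\sum_{i\leqslant k<j}\frac{y_i+y_j}{y_i-y_j},\qquad\Gamma(s_k,s_l)=4\big(\min\{s_k,s_l\}-s_ks_l\big)\geqslant0.$$

Each fraction in the sum is convex in $y_i$ and convex in $y_j$. For $l\ne k$, the indices $l$ and $l+1$ are either both at most $k$ or both greater than $k$. As $y_l>y_{l+1}$ and $\partial_{s_l}=\partial_{y_l}-\partial_{y_{l+1}}$, we obtain

$$\partial\mu_k/\partial s_l\geqslant0\qquad(l\ne k).\tag{11}$$

*The diffusion preserves the order.* Let $\tilde s(0)\leqslant s(0)$. Run two copies jointly, giving any two of their $2(d-1)$ coordinates, at positions $v$ and $v'$, the instantaneous covariance $\Gamma(v,v')$. This kernel is four times the covariance of a Brownian bridge, so it is continuous and positive semidefinite. A weak solution therefore exists until it leaves $\mathcal D\times\mathcal D$. Each marginal has smooth, locally elliptic coefficients and so is a copy of the diffusion above. In particular, the solution never leaves.

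The difference $D_k=\tilde s_k-s_k$ has quadratic variation $d\langle D_k\rangle\leqslant4|D_k|\,dt$. Its local time at zero therefore vanishes (Revuz and Yor, 1999, Lemma IX.3.3).

Stop both copies when either leaves a fixed compact convex subset of $\mathcal D$. On this subset, (11) and the mean value theorem give a constant $C$ with

$$\mathbf 1\{D_k>0\}\big(\mu_k(\tilde s)-\mu_k(s)\big)\leqslant C\sum_lD_l^+.$$

Tanaka's formula for the stopped processes now yields

$$\mathbb E\sum_kD_k^+(t)\leqslant Cd\int_0^t\mathbb E\sum_kD_k^+(t')\,dt'.$$

By Gronwall's inequality, the left side is zero. Exhausting $\mathcal D$ by such subsets gives $\tilde s(t)\leqslant s(t)$ for all $t$. Hence $P_t$ maps bounded nondecreasing functions of $s$ to nondecreasing functions of $s$.

*The covariance.* For $t>0$ the functions $P_tf_1$ and $P_tf_2$ are smooth, and their partial derivatives in $s$ are nonnegative. Differentiating $\mathbb E[P_tf_1\cdot P_tf_2]$ in $t$ and integrating by parts on the sphere gives

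$$\operatorname{Cov}_\pi(f_1,f_2)=\int_0^\infty\mathbb E_\pi\sum_{k,l}\Gamma(s_k,s_l)\,\frac{\partial P_tf_1}{\partial s_k}\,\frac{\partial P_tf_2}{\partial s_l}\,dt.$$

Every term is nonnegative. ∎

## 4 Conclusion

For $d<n<m-d$, no oblivious sketch is more reliable than a suitably scaled random orthogonal projection. This turns the order-of-magnitude lower bound for subspace embeddings into an exact formula, against which sparse and fast sketches can be measured. For dimension-free guarantees, Gaussian sketches are optimal under every convex spectral criterion.

Two questions remain. One is whether Theorem 1 extends to $n=d$ and to $m-d\leqslant n<m$, where the matrix Beta law is no longer log-concave. The other is whether orthogonal projections are optimal at finite $m$ for all the criteria of Theorem 2.
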